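# How the hole closes in the full counting statistics of 1d short-range Riesz gases

Claude

*Autonomous unpublished manuscript*

**Abstract.** A harmonically trapped Riesz gas with exponent $k>1$, conditioned to have few particles in a box, forms a droplet separated from the other particles by two holes. Kethepalli et al. found that these holes close at a third-order phase transition as the box shrinks. We ask how they close when the number of particles $N$ is large but finite. We work at fixed temperature, with the fraction of particles in the box tending to a limit in $(0,1)$. For every $k>1$ we determine the width of the hole to leading order, whatever the rate or side from which the transition is approached. The transition is rounded by the tail of the interaction across the hole. At the transition the hole has relative width of order $N^{-(k-1)/k}$, and it borders a layer of order $N^{1/k^2}$ particles with an explicit deterministic profile. Just beyond the transition it follows a complete-wetting law with exponent $1/(k-1)$. For $k>(1+\sqrt5)/2$, which includes the Calogero–Moser model, we also obtain the smooth crossover function that replaces the singularity of the large deviation function. All results are proved directly for the Gibbs measure.

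## 1. Introduction

The full counting statistics of a gas is the law of the number of particles in a domain. Its large deviations are known for the log-gas [2] and the one-dimensional one-component plasma [3]. In such problems, a change in the shape of the optimal density often produces a third-order phase transition. The best known example is the largest eigenvalue of a random matrix, where the Tracy–Widom law describes the transition at finite $N$ [4].

We consider the short-range Riesz gas, with Gibbs weight $e^{-\beta E}$ and energy
$$E=\sum_{i=1}^N\frac{x_i^2}{2}+J\sum_{i<j}|x_i-x_j|^{-k},\qquad k>1,\quad J>0 .$$
Its large-$N$ behaviour is governed by a local density functional [5, 6]. With this functional, Kethepalli, Kulkarni, Kundu, Majumdar, Mukamel and Schehr [1] computed the large deviation function (LDF) of the number $\mathcal N$ of particles in a box. When $\mathcal N$ is small, the particles in the box form a droplet that does not reach its ends. The LDF has a singularity of exponent $2+1/k$ when the droplet reaches them.

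This article asks what happens to the hole, and to the singularity, at finite $N$. The same exponent occurs for a gas pushed by a hard wall [7]. One might therefore expect the transition to be decided by the last few particles of the droplet, whose relative spacing is $N^{-k/(k+1)}$. We show that a larger scale takes over. The boundary of the box is not a wall for the interaction, and the dense gas behind it repels the dilute edge of the droplet. The local functional omits this force.

The mechanism is familiar from complete wetting, where algebraic forces set the thickness of a film and gravity cuts off its growth [8, 9]. Here the hole is the film and the trap plays the role of gravity.

The closest results on Riesz interactions concern zero-temperature boundary layers at a fixed obstacle [10, 11, 12]. The length $N^{-(k-1)/k}$ occurs in [11] as the limit of validity of a bulk expansion, but the formal analysis there finds no intermediate layer at the obstacle. Recent work on Riesz gases with a hard wall [13] treats macroscopic transitions in the long-range case. To our knowledge, the finite-size structure of the transition of [1] has not been studied. Our use of log-concavity to control gaps follows Boursier [14], and the mechanical pressure that we use appears in Appendix B of [1].

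Section 2 fixes the notation and Section 3 states the results. Section 4 derives the width of the hole, and Section 5 the crossover of the number distribution. We conclude in Section 6. The supporting estimates are proved in the appendices.

## 2. Relevant properties of the gas and notation

Put $\alpha=k/(k+2)$, $\zeta=\zeta(k)$ and $y_i=x_i/N^\alpha$. The Gibbs weight becomes $e^{-H/\tau}$, where
$$H=\sum_i\frac{y_i^2}{2}+\sum_{i<j}\phi(|y_i-y_j|),\qquad \phi(s)=J(Ns)^{-k},\qquad \tau=\beta^{-1}N^{-2\alpha}.$$
The pair force is $f=-\phi'$. The box is $[-w,w]$, and we condition on $\mathcal N=m=cN$.

Among densities of given mass on an interval $I$, the functional $\int_I(y^2\rho/2+J\zeta\rho^{k+1})\,dy$ is minimised by a dome
$$\rho(y)=A(l^2-y^2)_+^{1/k},\qquad A=(2J(k+1)\zeta)^{-1/k}.$$
The corresponding pressure is $p(\rho)=kJ\zeta\rho^{k+1}$. On the whole line the dome has mass $(l/l_0)^{1/\alpha}$, which defines $l_0$. A free droplet of mass $c$ thus has radius
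$$\bar w=l_0c^\alpha .$$

For $I=[w,\infty)$ and mass $a$, let $\mathcal E_+(a,w)$ be the minimum and $\rho_+(a,w)$ the density at $w$. Both are smooth for $a,w>0$, and $\partial_w\mathcal E_+=p(\rho_+)$. The LDF of [1] satisfies, as $w\to\bar w$,
$$\partial_w\Phi=2p\big(\rho_+(\tfrac{1-c}2,w)\big)-\frac{2k}{k+1}A\bar w(2\bar w)^{1/k}(\bar w-w)_+^{1+1/k}(1+o(1)).\tag{1}$$
In that description the hole has width $(w-\bar w)_+$.

Set $\rho_*=\rho_+(\frac{1-c}2,\bar w)$, and define a length, a particle number and a scaling variable by
$$\xi=\Big(\frac{J\rho_*}{\bar w}\Big)^{1/k}N^{-\frac{k-1}k},\qquad n_*=A(2\bar w)^{1/k}N\xi^{1+1/k},\qquad t=\frac{\bar w-w}{\xi}.$$
Note that $n_*$ is of order $N^{1/k^2}$. The function
$$\Omega(s)=\frac{s^{1-k}}{k-1}-s$$
is a decreasing bijection from $(0,\infty)$ to $\mathbb R$. We denote its inverse by $u$.

**Standing assumptions.** The parameters $k>1$, $J$ and $\beta$ are fixed. As $N\to\infty$, we have $c=m/N\to c_0\in(0,1)$ and $w-\bar w\to0$, at any rates.

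We write $\lesssim$ and $\asymp$ for one- and two-sided bounds with constants independent of $N$. A bar over a random variable denotes its mean.

## 3. Summary of the main results

Let $G$ be the distance between the last particle in the box and the first particle beyond $w$. By symmetry, all statements also hold at $-w$.

**Theorem 1 (width of the hole).** *Under the standing assumptions, and conditionally on $\mathcal N=m$,*
$$\frac{G}{\xi\,u(t)}\longrightarrow1\quad\text{in probability}.$$
*The variable $t$ need not stay bounded. The first particle beyond $w$ is within $o(1/N)$ of $w$, in probability.*

The theorem covers three regimes:
$$G\simeq\begin{cases}w-\bar w,& \xi\ll w-\bar w\ll1,\\[2pt] (k-1)^{-1/k}\,\xi,& w=\bar w,\\[2pt] \dfrac1N\Big(\dfrac{J\rho_*}{(k-1)\,\bar w\,(\bar w-w)}\Big)^{\frac1{k-1}},& \xi\ll\bar w-w\ll1.\end{cases}$$
The first line is the prediction of [1]. The second shows that the hole is still open at the transition. The third shows that a hole of many interparticle spacings survives on the side where the macroscopic density has none.

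**Theorem 2 (edge of the droplet).** *Suppose in addition that $t\to t_0\in\mathbb R$. For every $v>0$, conditionally on $\mathcal N=m$,*
$$\frac{\#\{i:\ w-v\xi\le y_i\le w\}}{n_*}\longrightarrow\int_0^v\big(t_0-\Omega(s)\big)_+^{1/k}\,ds\quad\text{in probability}.$$

The local functional would give the integrand $(t_0+s)_+^{1/k}$ instead.

For the probability itself, put $k_*=(1+\sqrt5)/2$ and
$$\Phi_N(w)=-\frac{\log\mathscr P(w)}{\beta N^{1+2\alpha}},\qquad \mathscr P(w)=\mathrm{Prob}[\mathcal N=m],\qquad \Pi(t)=\int_0^\infty\frac{s^{1/k}\,ds}{1+u(t-s)^k}.$$
The integral converges exactly when $k>k_*$.

**Theorem 3 (crossover of the LDF).** *Under the standing assumptions, with $k>k_*$, uniformly for $t$ in bounded sets,*
$$\Phi_N'(w)=2p\big(\rho_+(\tfrac{1-c}2,w)\big)-\frac{2\bar w\,n_*}{N}\big(\Pi(t)+o(1)\big).\tag{2}$$
*Consequently,*
$$\log\frac{\mathscr P(w)}{\mathscr P(\bar w)}=-2\beta N^{1+2\alpha}\Big[\mathcal E_+(\tfrac{1-c}2,w)-\mathcal E_+(\tfrac{1-c}2,\bar w)\Big]-2\beta\bar wN^{2\alpha}n_*\xi\Big(\int_0^t\Pi+o(1)\Big).$$
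*The function $\Pi$ is smooth. With $B$ the Beta function,*
$$\Pi(t)\sim\tfrac{k}{k+1}\,t^{1+\frac1k}\quad(t\to+\infty),\qquad \Pi(t)\sim B\big(1+\tfrac1k,\,k-1-\tfrac1k\big)\,|t|^{1+\frac1k-k}\quad(t\to-\infty).$$

Comparing (1) and (2), the singular function $\frac k{k+1}t_+^{1+1/k}$ is replaced by $\Pi(t)$.

*The Calogero–Moser case.* For $k=2$ we have $u(t)=(\sqrt{t^2+4}-t)/2$. The critical hole has width of order one in the original variables $x_i$. The edge layer contains of order $N^{1/4}$ particles, and the crossover term in $\log\mathscr P$ is of order $N^{3/4}$.

## 4. Derivation of the hole width

Fix $\sigma<\min(1,k-1)$ with $\sigma>(k-1)/k$. If $k>k_*$, we also require $\sigma>1-1/k^2$, which is possible precisely in that case. Define
$$\epsilon=N^{-\sigma}+N^{-\frac k{k+1}}\log N,\qquad E_N=N^{1-\sigma}+N\tau\log N .$$
Then $\tau\ll N^{-k/(k+1)}$, $\epsilon=o(\xi)$ and $E_N=o(N)$. For $k>k_*$ we have $E_N=o(n_*)$.

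### 4.1 Sectors and pressures

A *sector* is the set of ordered configurations $y_1>\dots>y_N$ with $n$ particles to the right of the box, $m$ in it, and $n'=N-m-n$ to its left. It is convex, and $H$ is convex on it.

**Lemma 4.** *There is a constant $K$ such that, for large $N$ and given $\mathcal N=m$, the event $(n-n')^2>KNE_N$ has probability at most $e^{-N}$. In every sector, the partition function $Z$ satisfies $|\tau\,\partial_w\log Z|\lesssim N$.*

The proof is in Appendix C. We call the sectors with $(n-n')^2\le KNE_N$ *typical*. From now on we work in an arbitrary sequence of typical sectors, so all estimates are uniform over them.

Write $g_j=y_j-y_{j+1}$ and $D_{ab}=y_a-y_b$ for $a<b$. The hole is $G=g_n$, and we set $h=\bar g_n$.

Integration by parts shows that $\lambda_j:=\mathbb E\,\partial_jH$ vanishes, except for the four particles next to $\pm w$. For these, $|\lambda_j|$ is $\tau$ times the density of $y_j$ at the boundary, and
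$$\lambda_n,\ \lambda_{n+m}\ge0,\qquad\lambda_{n+1},\ \lambda_{n+m+1}\le0 .$$
By fact (F3) of Appendix A,
$$|\lambda_j|\le\tau/|\bar y_j-w|\qquad(j=n,\,n+1).\tag{3}$$

The mean force transmitted through the $j$-th gap is
$$Q_j=\sum_{a\le j<b}\mathbb Ef(D_{ab})=\sum_{i\le j}(\bar y_i-\lambda_i).\tag{4}$$

*The right group.* We define its pressure as $S_j=\sum_{i\le j}\bar y_i$, for $0\le j\le n$. Thus $S_j=Q_j$ for $j<n$, and $S_n=Q_n+\lambda_n$.

*The droplet.* We define its pressure $P_j$, for $0\le j\le m$, as the part of $Q_{n+j}$ due to pairs lying inside the box. Put
$$Y_j=\bar y_{n+j},\qquad R_j=\sum_{a\le n}\mathbb Ef(D_{a,n+j}),\qquad L_j=\sum_{b>n+m}\mathbb Ef(D_{n+j,b}).$$
Then $P_0=P_m=0$, and
$$P_j-P_{j-1}=Y_j+R_j-L_j-\lambda_{n+j}.\tag{5}$$

Each of the four terms on the right, with its sign, is non-increasing in $j$. Hence **both pressures are nonnegative and concave in $j$**, exactly and at every temperature. This is the basis of the estimates below.

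### 4.2 Equation of state

Let $\ell(P)$ be the spacing of a lattice at pressure $P$, defined by $\zeta f(\ell)=P$. Let $\mu(P)=\frac{k+1}kP\ell(P)$ be its chemical potential. Then
$$\mu'=\ell,\qquad \frac1{N\ell(P)}=A(2\mu(P))^{1/k},\qquad P=N\,p\Big(\frac1{N\ell(P)}\Big).$$
For a gap $j$ inside a group, $\ell_j$ denotes $\ell$ evaluated at the pressure of that group there.

**Proposition 5.** *We have $S_j\asymp j$ and $\min(j,m-j)\lesssim P_j\lesssim N$. Every gap satisfies $\bar g_j\gtrsim1/N$, and $\bar g_j\asymp\ell_j$ inside a group. For particles $a<b$ of the same group,*
$$\Big|\bar D_{ab}-\sum_{j=a}^{b-1}\ell_j\Big|\lesssim\sum_{j=a}^{b-1}\ell_j\Big(\min(j-a+1,\,b-j)^{-\sigma}+\frac{\tau}{\phi(\ell_j)}\Big).\tag{6}$$
*Moreover, $\tau/\phi(\ell_j)\lesssim\tau N^{k/(k+1)}\to0$.*

**Proposition 6.** *Uniformly over all pairs, including those separated by a hole, $\mathbb Ef(D_{ab})=(1+o(1))f(\bar D_{ab})$. Also $\max_{a<b}|D_{ab}/\bar D_{ab}-1|\to0$ in probability.*

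These are proved in Appendices A and B. Together they give
$$\mathbb Ef(D_{ab})\lesssim N(b-a)^{-k-1}.\tag{7}$$

### 4.3 Proof of Theorems 1 and 2

*Step 1: a conserved chemical potential.* In this step $\ell_j=\ell(P_j)$, $\mu_j=\mu(P_j)$ and $d_j=\min(j,m-j)$. Define $z_1=Y_1$ and $z_{j+1}=z_j-\ell_j$. Since $\ell_j\lesssim N^{-k/(k+1)}d_j^{-1/(k+1)}$ and $\ell_j/\phi(\ell_j)\asymp1/P_j$, we get from (6)
$$\sum_j\ell_j\lesssim1,\qquad\sum_j\ell_j/d_j\lesssim\epsilon,\qquad z_j=Y_j+O(\epsilon).$$

Concavity gives $1-1/j\le P_{j-1}/P_j\le1+1/(m-j)$. So for $2\le j<m$,
$$\mu_j-\mu_{j-1}=\kappa_j\ell_j\,(Y_j+R_j-L_j),\qquad\kappa_j\asymp1,\quad\kappa_j=1+O(1/d_j).$$
Sum this over $j$, using $z_j\ell_j=(z_j^2-z_{j+1}^2+\ell_j^2)/2$. Let $j_0=\lfloor m/2\rfloor$ and $M=\mu_{j_0}+z_{j_0}^2/2$. By (7), $L_j\lesssim N^{1-k}\le\epsilon$ for $j\le j_0$. Hence, for $1\le j\le j_0$,
$$\mu_j+\frac{z_j^2}2+T_j=M+O(\epsilon),\qquad T_j=\sum_{j<i\le j_0}\kappa_iR_i\ell_i\ \ge0.\tag{8}$$

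The mirror identity holds for $j\ge j_0$, with $L$ in place of $R$ and the same $M$. Everything said below about the right end therefore applies to the left end too.

*Step 2: the macroscopic limit.* Define
$$\rho_N(y)=\frac1{N\ell_j}=A(2\mu_j)^{1/k}\quad\text{on }(z_{j+1},z_j],$$
and $\rho_N=0$ elsewhere. This function is bounded and has mass $c-1/N$.

Let $w_0=l_0c_0^\alpha$. Take a subsequence along which $M\to M_0$, $Y_1\to e_+$ and $Y_m\to e_-$. The gaps with $d_j\le\delta N$ have total length $O(\delta^{k/(k+1)})$, and on the others $T_j\to0$ by (7). Therefore
$$\rho_N\to A(2M_0-y^2)^{1/k}\ \text{ on }(e_-,e_+),\qquad e_-<e_+,\qquad e_\pm^2\le2M_0 .$$
In addition, $\mu_{\lfloor\delta N\rfloor}\to M_0-e_+^2/2$ as $N\to\infty$ and then $\delta\to0$.

Suppose $e_+<w_0$. Then $R_1\to0$ by Proposition 6, and $\lambda_{n+1}\to0$ by (3). So $P_j\le jP_1\lesssim j$, which forces $e_+^2=2M_0$. The same holds at the left end.

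In all cases, then, $e_\pm=\pm\min(w_0,\sqrt{2M_0})$. The mass is $c_0$, which gives $2M_0=w_0^2$. We conclude that
$$M\to w_0^2/2,\qquad Y_1\to w_0,\qquad\lim_{\delta\to0}\limsup_{N}P_{\lfloor\delta N\rfloor}/N=0.\tag{9}$$

*Step 3: the outer gas is pinned.* Take $j=\lfloor\delta N\rfloor$ with $\delta$ small. Then $Y_1,\dots,Y_j>0$, so (4) gives $Q_n\le Q_{n+j}$. By (7), $Q_{n+j}-P_j\lesssim Nj^{1-k}$. Now (9) shows that $Q_n=o(N)$.

It follows that $\lambda_n=S_n-Q_n\gtrsim N$ and $f(h)\le Q_n=o(N)$. With (3) and (9),
$$0\le\bar y_n-w\lesssim\tau/N,\qquad Nh\to\infty,\qquad h\to0,\qquad|\lambda_{n+1}|\lesssim\tau/h.\tag{10}$$
The first bound proves the last sentence of Theorem 1.

*Step 4: the pressure of the outer gas.* We claim that
$$S_n=N\,p\big(\rho_+(n/N,w)\big)+O(E_N).\tag{11}$$
Apply (6) to the particles $j$ and $n$, and sum the errors over $j$. This gives
$$S_j-S_{j-1}=w+\sum_{i=j}^{n-1}\ell(S_i)+e_j,$$
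$$\sum_j|e_j|\lesssim \tau+\sum_i\Big[\ell(S_i)\big(i^{1-\sigma}+i(n-i)^{-\sigma}\big)+\frac{\tau i}{S_i}\Big]\lesssim E_N .$$

Let $\rho$ be the dome of mass $n/N$ on $[w,\infty)$. Define $y(s)$ by $N\int_{y(s)}^\infty\rho=s$, and put $S^*_s=Np(\rho(y(s)))$. Then $dS^*/ds=y$ and $dy/ds=-\ell(S^*)$. Comparing sums and integrals of monotone functions, $S^*_j$ satisfies the same recursion, with errors obeying $\sum|e_j^*|\lesssim1$.

Put $V_j=S_j-S_j^*-\sum_{i\le j}(e_i-e_i^*)$. Then $V_0=0$, $V_n=V_{n-1}$ and
$$2V_j-V_{j-1}-V_{j+1}=\ell(S_j)-\ell(S_j^*)\qquad(1\le j<n).$$
The function $\ell$ is decreasing, so $S_j\le S_j^*$ at a positive maximum of $V$. Hence $V\lesssim E_N$, and likewise $-V\lesssim E_N$. This proves (11).

*Step 5: the force across the hole.* By (6) and (11), $\bar y_{n-r}-\bar y_n\sim r/(N\rho_*)$ when $1\ll r\ll N$. This distance is $\gtrsim r/N$ for all $r$.

Set $X_j=\bar y_n-Y_j$, so that $X_j\ge h\gg1/N$. By Proposition 6, $R_j$ is a Riemann sum, and
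$$R_j\lesssim(\xi/X_j)^k,\qquad R_j\sim J\rho_*N^{1-k}X_j^{-k}=\bar w\,(\xi/X_j)^k\quad\text{whenever }X_j\to0.\tag{12}$$
Here the terms with bounded $r$ are negligible because $NX_j\to\infty$. Those with $r\ge\delta N$ are negligible because $X_j\to0$. The potential of this force is
$$U(X)=\frac{\bar w\,\xi^kX^{1-k}}{k-1}.$$

By (5) and (10), and since $\tau\ll\xi$, we have $P_1\asymp1+R_1$. Concavity gives $P_j\gtrsim P_1$ for $j\le j_0$. Therefore
$$\max_{j\le j_0}\ell_j\lesssim\ell(R_1)\asymp h\,(Nh)^{-\frac1{k+1}}=o(h),\qquad\mu_1\lesssim\epsilon+R_1\ell(R_1)=O(\epsilon)+o(U(h)).\tag{13}$$

Put $Z_j=\bar y_n-z_j=h+\sum_{i<j}\ell_i$. In (6), separate the $2K$ gaps nearest the ends of the block from the rest. For every fixed $K$ this gives
$$|X_j-Z_j|\lesssim o(h)+(K^{-\sigma}+o(1))Z_j .$$
So $X_j\sim Z_j$, uniformly in $j\le j_0$.

By (13), the increments of $Z_j$ are $o(Z_j)$. Hence $T_j$ is also a Riemann sum, in which any fixed number of terms is negligible. From (12),
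$$T_j\lesssim U(Z_j),\qquad T_j\sim U(Z_j)\quad\text{whenever }Z_j\to0.\tag{14}$$

Now evaluate (8) at $j=1$, using (10), (13) and (14). Note that $\xi\lesssim h+U(h)$, so the error $\epsilon$ is absorbed:
$$M-\frac{w^2}2=\bar w\,\xi\,\Omega(h/\xi)+o\big(h+U(h)\big).\tag{15}$$
The same equation holds for the mean width $h'$ of the left hole.

*Step 6: the mass of the droplet fixes $M$.* Let $\Delta=h+U(h)+h'+U(h')$. By (10), $\Delta\to0$. Let $\rho^M$ be the dome with $l^2=2M$.

By (8), (14) and (15), $|\rho_N^k-(\rho^M)^k|\lesssim\Delta$ on the whole line. For fixed $\delta$, this difference is $O(\epsilon)$ on $|y|\le w-\delta$.

On $|y|>w-\delta$, both densities lie between the domes with $l^2=2M\pm C\Delta$. The masses of these two domes in that region differ by $O(\Delta\delta^{1/k})$. Letting $N\to\infty$ and then $\delta\to0$, we get $\int|\rho_N-\rho^M|=o(\Delta)$. Since $\rho_N$ has mass $c-1/N$,
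$$M=\bar w^2/2+o(\Delta).\tag{16}$$

Combining (15) and (16), both $\Omega(h/\xi)$ and $\Omega(h'/\xi)$ equal $t+o(|t|+\Delta/\xi)$. Now
$$s|\Omega'(s)|=s+s^{1-k}\asymp1+|\Omega(s)|\qquad(s>0).\tag{17}$$
This first gives $\Delta/\xi\lesssim1+|t|$, so that $\Omega(h/\xi)=t+o(1+|t|)$. By (17) again, $\log s$ is a Lipschitz function of $\operatorname{arsinh}\Omega(s)$. Hence $h\sim\xi u(t)$. Proposition 6 gives $G/h\to1$ in probability, and Lemma 4 removes the restriction to typical sectors. This proves Theorem 1.

*Step 7: the profile.* Suppose $t\to t_0$. Then $\Delta\asymp\xi$. Inserting (14) and (16) into (8),
$$\xi^{-1/k}\rho_N(w-\xi s)\longrightarrow A(2w_0)^{1/k}\big(t_0-\Omega(s)\big)_+^{1/k},$$
locally uniformly in $s$. The number of points $z_j$ in an interval is $N\int\rho_N+O(1)$.

Finally, (10), Proposition 6 and $X_j\sim Z_j$ show that $(w-y_{n+j})/(w-z_j)\to1$ in probability, uniformly in $j\le j_0$. This proves Theorem 2. ∎

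## 5. Crossover of the number distribution

We now prove Theorem 3. It suffices to consider sequences with $t\to t_0$. Moving the ends of the box changes the partition function of a sector according to
$$-\tau\,\partial_w\log Z=(\lambda_n+\lambda_{n+1})-(\lambda_{n+m}+\lambda_{n+m+1}).$$
The two brackets are related by reflection. In a typical sector, $\lambda_n=S_n-Q_n$, and $|\lambda_{n+1}|\lesssim\tau/\xi\to0$. We know $S_n$ from (11), so it remains to find $Q_n$.

*The force through the hole.* Pairs joining the two outer groups contribute $O(N^{2-k})$ to $Q_n$. This is $o(n_*)$ for $k>k_*$. The remaining part is $\sum_jR_j$. By (12) and Step 7, for fixed $v>u(t_0)$,
$$\frac1{\bar w\,n_*}\sum_{j:\,X_j\le v\xi}R_j\longrightarrow\int_{u(t_0)}^vs^{-k}\big(t_0-\Omega(s)\big)^{1/k}\,ds.\tag{18}$$

For the tail, note that $P_j\le jP_1\lesssim j$. Hence $X_j\gtrsim(j/N)^{k/(k+1)}$, and (12) gives $R_j\lesssim(j/n_*)^{-k^2/(k+1)}$. The exponent $k^2/(k+1)$ exceeds one exactly when $k>k_*$. In that case the terms with $j>Kn_*$ contribute a vanishing multiple of $n_*$ as $K\to\infty$.

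We may therefore let $v\to\infty$ in (18). Taking $t_0-\Omega(s)$ as the integration variable turns the integral into $\Pi(t_0)$. Thus
$$Q_n=\bar w\,n_*\big(\Pi(t_0)+o(1)\big).$$

*The sum over sectors.* The quantity $N\Phi_N'$ is the average of $-\tau\partial_w\log Z$ with respect to the conditional sector probabilities. By Lemma 4, the atypical sectors contribute $O(Ne^{-N})$. In a typical sector, Taylor's formula gives
$$p(\rho_+(n/N,w))+p(\rho_+(n'/N,w))=2p\big(\rho_+(\tfrac{1-c}2,w)\big)+O(E_N/N).$$
Since $E_N=o(n_*)$, equation (2) follows. Integrating it in $w$ gives the second formula of the theorem.

*Properties of $\Pi$.* We have $u'=-u^k/(1+u^k)$, so every derivative of $1/(1+u^k)$ is $O(|t|^{-k})$ as $t\to-\infty$. Hence $\Pi$ is smooth.

The function $1/(1+u(t)^k)$ tends to $1$ as $t\to+\infty$, and is asymptotic to $|t|^{-k}$ as $t\to-\infty$. Rescaling $s$ by $|t|$ in the definition of $\Pi$ gives the two stated asymptotics. ∎

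## 6. Conclusions

For every $k>1$, the hole found in [1] closes on the scale $N^{-(k-1)/k}$. On this scale the trap balances the repulsion of the gas outside the box. The width of the hole and the profile of the adjacent layer are deterministic to leading order and do not depend on the temperature. For $k>k_*$, the force through the hole is also what rounds the third-order singularity, through the function $\Pi$.

We have not obtained the crossover of the probability for $1<k\le k_*$. In that range (18) still holds and shows that $Q_n/n_*\to\infty$, so distant pairs dominate the force through the hole. We expect (2) to remain true with a $t$-independent term added and with the convergent difference $\Pi(t)-\Pi(0)$ in place of $\Pi(t)$. This remains open.

## Appendix A. Pressure and equation of state

We use three standard facts.

- **(F1)** Marginals of log-concave functions are log-concave [15].
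- **(F2)** For a density proportional to $e^{-H/\tau}$ on a convex set, with $\nabla^2H>0$, one has $\operatorname{Var}(a\cdot y)\le\tau\,\mathbb E[a\cdot(\nabla^2H)^{-1}a]$ [16].
- **(F3)** A real log-concave variable $X$ satisfies $\mathrm{Prob}(|X-\bar X|>s\sqrt{\operatorname{Var}X})\le Ce^{-s/C}$. If $X\ge0$, then $\mathbb EX^q\le C_q\bar X^q$ for $q\ge1$, and its density at $0$ is at most $1/\bar X$. See, for example, [17]. The last bound follows from the monotonicity of the hazard rate.

Evenly spaced points show that $\min H\lesssim N$ in a sector. Contracting the sector by a factor $2$ towards the minimiser, and using convexity, gives $\mathbb Ee^{(H-\min H)/2\tau}\le2^N$. Hence
$$\mathbb EH^q\lesssim N^q\quad\text{for each fixed }q\ge1.\tag{A1}$$

### A.1 Three inequalities

*One gap.* By (F1), a gap $g$ has density $e^{-\phi(g)/\tau}$ times a log-concave function. Integrate by parts against $g-\bar g$. The boundary terms and the log-concave factor have the favourable sign, so
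$$\mathbb E\big[(g-\bar g)(f(\bar g)-f(g))\big]\le\tau .$$
Bernoulli's inequality for $(g/\bar g)^{k+1}$ can be rewritten as
$$f(g)-f(\bar g)-f'(\bar g)(g-\bar g)\le\frac{k+1}{\bar g}(g-\bar g)\big(f(\bar g)-f(g)\big).$$
Together with Jensen's inequality, this gives
$$f(\bar g)\le\mathbb Ef(g)\le f(\bar g)+(k+1)\tau/\bar g.\tag{A2}$$

*Several gaps.* Put $q_j=\mathbb Ef(g_j)$. Define $\hat g_j\le\bar g_j$ by $f(\hat g_j)=q_j$, and let $\hat D_{ab}=\sum_{a\le j<b}\hat g_j$. Convexity of $f$, first with weights $\hat g_j/\hat D_{ab}$ and then with equal weights, gives
$$f(\bar D_{ab})\le\mathbb Ef(D_{ab})\le f(\hat D_{ab})\le r^{-k-2}\sum_{a\le i<b}q_i,\qquad r=b-a.\tag{A3}$$

*Windows.* Let $F\ge0$ be concave on $\{0,\dots,\nu\}$. Consider the windows $W\subset\{1,\dots,\nu-1\}$ of $r$ consecutive integers that contain $j$. Then
$$\sum_W\frac1r\sum_{i\in W}F_i\le rF_j.\tag{A4}$$
Indeed, a supporting line of $F$ at $j$ is a nonnegative combination of $i$ and $\nu-i$. By symmetry it suffices to treat $F_i=i$. The left side is then at most $rj$ if $r\le j$, and at most $j(j+r)/2\le rj$ if $r>j$.

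### A.2 The a priori bounds of Proposition 5

*The droplet.* We have $q_{n+i}\le P_i$. By (A3) and (A4), the pairs of range $r$ contribute at most $r^{-k}P_j$ to $P_j$. They also contribute at most $rq_{n+j}$. Use the second bound for $r\le K$ and the first for $r>K$, with $K$ a large constant. This gives $q_{n+j}\asymp P_j$.

Some mean gap in the box is $\lesssim1/N$, so $\max P\gtrsim N$. Concavity then gives $P_j\gtrsim\min(j,m-j)$.

For any gap with $q_j\gtrsim1$, we have $\phi(\hat g_j)\gtrsim N^{-k/(k+1)}\gg\tau$. Hence (A2) yields
$$\hat g_j\le\bar g_j\le\big(1+C\tau/\phi(\hat g_j)\big)\hat g_j.\tag{A5}$$
So $\bar g_j\asymp\ell_j$ in the droplet.

By Jensen's inequality and (A1), $\sum_j\mu(P_j)\lesssim\sum_j\phi(\bar g_j)\lesssim N$. On the middle half of the droplet, $P_j\ge\frac14\max P$. It follows that $\max P\lesssim N$.

*The outer groups.* By (A1) and Cauchy–Schwarz, $S_n\lesssim N$. Since $q_i\le Q_i\le S_i$ for $i\le n$, and similarly on the left, every gap satisfies $q_i\lesssim N$. This includes the holes. Thus $\bar g_i\ge\hat g_i\gtrsim1/N$ for all $i$.

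Fix $j<n$ and let $F_i=S_j+(i-j)\bar y_j$. This line dominates $S_i$ for $i\le n$, and $F_i\ge wi$ for all $i\ge0$. So $q_i\lesssim F_i$ for every gap of the system.

By (A3) and (A4), the pairs of range $r$ contribute $O(r^{-k}S_j)$ to $S_j$. As before, $q_j\asymp S_j\ge wj$, so (A5) holds and $\bar g_j\asymp\ell_j$. Finally, $\bar y_1\le S_n/n+\sum_{j<n}\bar g_j\lesssim1$, which gives $S_j\asymp j$.

### A.3 Proof of (6)

Let $F_j$ denote the pressure of the group at gap $j$. Put
$$d_j=\min(j-a+1,\,b-j),\qquad\eta_j=d_j^{-\sigma}+\tau/\phi(\ell_j).$$
For a vector of gaps $\gamma$, let $\mathcal F_j(\gamma)$ be the force through gap $j$ due to the pairs within the block $[a,b]$. Concavity and nonnegativity give
$$F_i\ge(1-|i-j|/d_j)F_j\qquad(|i-j|\le d_j).\tag{A6}$$

We claim that
$$(1-C\eta_j)F_j\le\mathcal F_j(\gamma)\le F_j\qquad\text{for }\gamma=\bar g\text{ and for }\gamma=\ell.\tag{A7}$$

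For $\gamma=\bar g$, the upper bound is Jensen's inequality. For the lower bound, pairs of range $r>d_j/2$ contribute only $O(d_j^{1-k}F_j)$ to $F_j$. The other pairs lie in the block. For them, (A3), (A5) and (A6) give $f(\bar D)\ge(1-C\tau/\phi(\ell_j))\,\mathbb Ef(D)$.

For $\gamma=\ell$, convexity and (A4) give $\mathcal F_j\le\sum_rr^{-k}F_j/\zeta=F_j$. In the other direction, (A6) gives
$$\mathcal F_j\ge\sum_{r\le d_j}r^{-k}(1-r/d_j)F_j/\zeta\ge(1-Cd_j^{-\sigma})F_j .$$
This proves (A7).

It remains to turn closeness of forces into closeness of positions. The argument is a nonlinear form of the fact that no resistor in a network carries more than the total current. Define
$$v_i=\sum_{a\le j<i}(\bar g_j-\ell_j),\qquad I_{ii'}=f\Big(\sum_{i\le j<i'}\ell_j\Big)-f(\bar D_{ii'})\qquad(a\le i<i'\le b).$$
Then $I_{ii'}$ has the sign of $v_{i'}-v_i$. By (A7), the sums $\Gamma_j=\sum_{i\le j<i'}I_{ii'}$ satisfy $|\Gamma_j|\lesssim\eta_jF_j$.

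Take a level $s$ strictly between $v_a$ and $v_b$, and let $\chi_i=\mathbf 1\{v_i>s\}$. Then
$$\sum_j\Gamma_j(\chi_{j+1}-\chi_j)=\sum_{i<i'}I_{ii'}(\chi_{i'}-\chi_i)\ \ge\sum_{j:\,\chi_j\ne\chi_{j+1}}|I_{j,j+1}|,$$
because every term of the middle sum is nonnegative. So at least one gap crossing the level $s$ satisfies $|I_{j,j+1}|\le|\Gamma_j|$. Since $\bar g_j\asymp\ell_j$, this gap has $|v_{j+1}-v_j|\lesssim\eta_j\ell_j$.

Every level between $v_a$ and $v_b$ is therefore covered by such a short step. Hence $|v_b-v_a|\lesssim\sum_j\eta_j\ell_j$, which is (6). ∎

## Appendix B. Fluctuations of the gaps

We prove Proposition 6. The Hessian of $H$ is the quadratic form
$$\mathcal Q(v)=\sum_iv_i^2+\sum_{a<b}\phi''(D_{ab})(v_a-v_b)^2 .$$
For a gap inside a group, (F2) and (F3) give
$$\operatorname{Var}g_j\le\tau\,\mathbb E[1/\phi''(g_j)]\lesssim\bar g_j^2\,\tau N^{k/(k+1)}=\beta^{-1}\bar g_j^2\,N^{-\frac{k^2}{(k+1)(k+2)}}.$$

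For the hole, Proposition 5 gives $1/N\lesssim h\lesssim1$. Choose an integer $r\asymp Nh$ with $1\le r\le n/2$, and write
$$v_n-v_{n+1}=\frac1r\sum_{n-r<a\le n}\big[(v_a-v_{n+1})-(v_a-v_n)\big].$$
By Cauchy–Schwarz,
$$(v_n-v_{n+1})^2\le\mathcal Q(v)\Big[\frac1{r^2}\sum_{n-r<a\le n}\frac1{\phi''(D_{a,n+1})}+\sum_{n-r<i<n}\frac1{\phi''(g_i)}\Big].$$
Here $\bar g_i\lesssim1/N$ and $\bar D_{a,n+1}\lesssim h$. So (F2) and (F3) give $\operatorname{Var}G\lesssim\tau h^2(Nh)^{k-1}$.

The trap term of $\mathcal Q$ alone gives $\operatorname{Var}G\le2\tau$. Combining the two bounds,
$$\frac{\operatorname{Var}G}{h^2}\lesssim\tau\min\big((Nh)^{k-1},h^{-2}\big)\le\tau N^{\frac{2(k-1)}{k+1}}\asymp N^{-\frac4{(k+1)(k+2)}}.$$

By (F3), there is therefore $\delta>0$ such that all gaps satisfy $|g_j/\bar g_j-1|\le N^{-\delta}$, outside an event of probability $O(e^{-N^\delta})$. The same bound then holds for all $D_{ab}$.

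Since $\phi(D_{ab})\le H$, (A1) bounds $\mathbb Ef(D_{ab})^2$ by a power of $N$. Also $f(\bar D_{ab})\gtrsim N^{-k}$. By Cauchy–Schwarz, the exceptional event is negligible in $\mathbb Ef(D_{ab})$. ∎

## Appendix C. Division of the outer particles between left and right

We prove Lemma 4. In any sector, let $\mathcal E$ be the sum of the three continuum minima, with masses $n'/N$, $c$ and $n/N$. Let $\rho$ be the union of the three minimising domes. We show that
$$-\tau\log Z=N\mathcal E+O(E_N),\tag{C1}$$
uniformly over sectors and for $w$ in a compact subset of $(0,\infty)$.

*Upper bound on $\min H$.* Place the particles at the points where $\int_{y_j}^\infty\rho=(j-\frac12)/N$. Jensen's inequality gives $\phi(g_j)\le JN\int_{y_{j+1}}^{y_j}\rho^{k+1}$. Convexity gives $\sum_{a<b}\phi(D_{ab})\le\zeta\sum_j\phi(g_j)$. The trap energy is $N\int y^2\rho/2+O(1)$. Hence $\min H\le N\mathcal E+O(1)$.

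*Lower bound on $H$.* Drop the interactions between groups. Consider one group, of $\nu$ particles in an interval $I$, with dome parameter $l$. Put $\psi(y)=\frac12(l^2-y^2)_+$. The tangent-line inequality gives
$$J\zeta\varrho^{k+1}\ge\psi(y)\varrho-p(\rho(y))\qquad(\varrho\ge0,\ y\in I).$$
Take $\varrho=r/(ND_{a,a+r})$, integrate over $[y_{a+r},y_a]$, multiply by $N/r$, and sum over $a$. Each point is covered at most $r$ times, and $\psi$ has bounded variation. So for every $r\ge1$,
$$\zeta r^k\sum_a\phi(D_{a,a+r})\ge\sum_a\psi(y_a)-N\int_Ip(\rho)-C\min(r,N).$$
Sum over $r$ with weights $r^{-k}/\zeta$, and use $\psi(y)+y^2/2\ge l^2/2$. The energy of the group is then at least
$$\nu l^2/2-N\int_Ip(\rho)-CN^{1-\sigma}.$$
The first two terms equal $N$ times its continuum minimum. Thus $\min H\ge N\mathcal E-CN^{1-\sigma}$.

*Entropy.* Since $\nabla^2H\ge1$, we have $Z\le(2\pi\tau)^{N/2}e^{-\min H/\tau}$.

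Conversely, the sector contains a cube of side $\asymp1/N$ on which $H\lesssim N$. Contract this cube by a factor $N$ towards the minimiser. By convexity, $Z\ge(CN^2)^{-N}e^{-(\min H+C)/\tau}$. This proves (C1).

*Conclusion.* We have $\partial_a\mathcal E_+=l^2/2$, and
$$\frac{da}{d(l^2)}=\frac Ak\int_w^l(l^2-y^2)^{1/k-1}\,dy\lesssim1 .$$
So $\mathcal E_+$ is uniformly convex in $a\in[0,1]$. By (C1), the weight of a sector relative to the most balanced one is at most
$$\exp\Big[-\frac1\tau\Big(\frac{(n-n')^2}{CN}-CE_N\Big)\Big].$$
Since $E_N/\tau\ge N\log N$, the first assertion of Lemma 4 follows.

The constraints defining a sector are jointly convex in $(y,w)$. By (F1), $-\tau\log Z$ is therefore convex in $w$. By (C1) it is $O(N)$ on a fixed neighbourhood of $w_0$. Its derivative is then $O(N)$, which is the second assertion. ∎

## References

1. J. Kethepalli, M. Kulkarni, A. Kundu, S. N. Majumdar, D. Mukamel and G. Schehr, *Full counting statistics of 1d short-range Riesz gases in confinement*, arXiv:2403.18750.
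2. R. Marino, S. N. Majumdar, G. Schehr and P. Vivo, Phys. Rev. Lett. **112**, 254101 (2014).
3. A. Flack, S. N. Majumdar and G. Schehr, *Gap probability and full counting statistics in the one dimensional one-component plasma*, arXiv:2202.12118.
4. S. N. Majumdar and G. Schehr, J. Stat. Mech. P01012 (2014).
5. S. Agarwal, A. Dhar, M. Kulkarni, A. Kundu, S. N. Majumdar, D. Mukamel and G. Schehr, Phys. Rev. Lett. **123**, 100603 (2019).
6. D. P. Hardin, T. Leblé, E. B. Saff and S. Serfaty, *Large deviation principles for hypersingular Riesz gases*, arXiv:1702.02894.
7. J. Kethepalli, M. Kulkarni, A. Kundu, S. N. Majumdar, D. Mukamel and G. Schehr, *Edge fluctuations and third-order phase transition in harmonically confined long-range systems*, arXiv:2112.00700.
8. I. E. Dzyaloshinskii, E. M. Lifshitz and L. P. Pitaevskii, Adv. Phys. **10**, 165 (1961).
9. P. G. de Gennes, Rev. Mod. Phys. **57**, 827 (1985).
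10. C. L. Hall, S. J. Chapman and J. R. Ockendon, SIAM J. Appl. Math. **70**, 2729 (2010).
11. C. L. Hall, T. Hudson and P. van Meurs, *Asymptotic analysis of boundary layers in a repulsive particle system*, arXiv:1609.03236.
12. P. van Meurs, *Boundary-layer analysis of repelling particles pushed to an impenetrable barrier*, arXiv:2105.07163.
13. S.-S. Byun, Y.-W. Lee and E. Yoo, *Confinement transitions in half-space constrained Riesz gases*, arXiv:2608.11813.
14. J. Boursier, *Optimal local laws and CLT for the circular Riesz gas*, arXiv:2112.05881; *Decay of correlations and thermodynamic limit for the circular Riesz gas*, arXiv:2209.00396.
15. A. Prékopa, Acta Sci. Math. (Szeged) **34**, 335 (1973).
16. H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976).
17. L. Lovász and S. Vempala, Random Struct. Algorithms **30**, 307 (2007).
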